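# Sharp Thresholds for Generalized Entropy Concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oikonomou showed that when linear constraints on a vector of counts are scaled up, the count vector of maximum generalized entropy comes to have $1/\varepsilon$ times the realizations of all admissible vectors far from it. He gave a scaling factor that suffices. We determine the factor that is needed, for any bounded system of linear constraints with a positive solution.

For fixed positive tolerances, and for the full $\ell_1$ or $\ell_\infty$ distance, we find the ratio of the two numbers of realizations up to constant factors. This gives a necessary and sufficient condition for concentration, and an explicit threshold that exceeds the true one by at most an additive constant independent of $\varepsilon$.

When the constraints have more than one solution, we also prove two-sided bounds that are uniform over small tolerances, both for distance and for entropy difference. They are governed by the dimension $d$ of one face of the constraint polytope. With the best tolerance on the constraints, the threshold for a small relative distance $\vartheta$ is to first order $\ln(1/(\varepsilon\vartheta^d))/(\kappa\vartheta^2)$ if $d\ge1$, and $\ln(1/\varepsilon)/(\kappa\vartheta)$ if $d=0$ and $\varepsilon$ is small. The constant $\kappa$ is explicit.

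**Keywords:** maximum generalized entropy, counts, concentration threshold, linear constraints, optimal face

## 1 Introduction

Jaynes's combinatorial argument for the maximum entropy method is that most allocations of balls to bins that obey given linear constraints have frequencies near those of maximum entropy [Jay82]. Oikonomou and Grünwald [OG16] made the argument non-asymptotic. Oikonomou [Oik19] then carried it over to problems in which the number of balls is unknown. There the entropy is replaced by a generalized entropy $G$, whose maximization is called MaxGEnt, and a problem is made large by multiplying the values of its constraints by a factor $c$.

The main results of [Oik19] give a value of $c$ beyond which concentration is guaranteed. Here we ask at which value it actually sets in. After studying $G$ near its maximum in §2, we count the realizations of a scaled polytope up to a constant factor in §3. Entropy difference is treated in §4 and distance in §5. A small example shows what the answer has to take into account.

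**Example 1.1.** Take two bins and an integer $c$, and compare the constraints
$$\text{(a)}\quad \nu_1\le c,\ \ \nu_2\le c,\qquad\qquad \text{(b)}\quad \nu_1+\nu_2\le 2c .$$
In both problems the sum ranges from $0$ to $2c$ and the optimal vector is $(c,c)$, with $\binom{2c}{c}$ realizations. Problem (a) admits $\binom{2c+2}{c+1}-1$ sequences, so the optimal vector accounts for more than a quarter of them. Problem (b) admits $2^{2c+1}-1$, and the share of the optimal vector tends to $0$. The reason is that the tangent plane to the level set of $G$ touches the feasible set in a point in (a), and along an edge in (b).

We now set up the problem. There are $m\ge2$ bins. Following [Oik24] we allow a prior $\mu\in[1,\infty)^m$; the case of [Oik19] is $\mu=\mathbf 1$. For $x\ge0$ and $\nu\in\mathbb N^m$ put
$$|x|=\sum_i x_i,\qquad G(x)=\sum_i x_i\ln\frac{\mu_i|x|}{x_i},\qquad \#\nu=\binom{|\nu|}{\nu_1,\dots,\nu_m}\prod_i\mu_i^{\nu_i}.$$
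For a set $X$, $\#X$ is the sum of $\#\nu$ over the count vectors in $X$. Writing each equality as two inequalities, the constraints with tolerance $\delta$ are
$$\mathcal C(\delta)=\{x\ge0:\ Ax\le b+\delta\beta\},$$
where $A$ is a real matrix with rows $a_j$, and $\beta>0$. **Throughout, $\mathcal C(0)$ is bounded and contains a positive vector.** Let $x^*$ maximize $G$ over $\mathcal C(0)$, and put
$$G^*=G(x^*),\qquad s^*=|x^*|,\qquad \chi^*=x^*/s^*,\qquad u^*=\nabla G(x^*).$$
Two dimensions will matter:
$$k=\dim\mathcal C(0),\qquad d=\dim\{x\in\mathcal C(0):u^*\cdot x=G^*\}.$$

After scaling by $c$, the optimal count vector $\nu^*$ may be any count vector with $\lfloor cx^*\rfloor\le\nu^*\le cx^*+2\cdot\mathbf 1$. This covers the roundings of both [Oik19] and [Oik24]. The far vectors form one of the sets
$$\begin{aligned}\mathcal B(\delta,\eta)&=\{\nu\in c\,\mathcal C(\delta):\ G(\nu)<(1-\eta)cG^*\},\\ \mathcal B(\delta,\vartheta)&=\{\nu\in c\,\mathcal C(\delta):\ \|\nu-cx^*\|>\vartheta cs^*\},\end{aligned}$$
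and we study the ratio $R(c)=\#\mathcal B/\#\nu^*$. As in [Oik19], $c$ must be large enough for the tolerance to absorb rounding. So for $\delta>0$ and $0<\varepsilon<1$ we define the *true threshold* by
$$c_{\rm opt}=\inf\{c'\ge c_\delta:\ R(c)\le\varepsilon\text{ for all }c\ge c'\},\qquad c_\delta=\max\Bigl\{1,\ \frac2\delta\max_j\frac{\|a_j\|_1}{\beta_j}\Bigr\}.$$
Our main results are as follows, where $\asymp$ means equality up to constant factors.

> *Distance, fixed tolerances* (Theorem 5.1). Fix $\delta,\vartheta>0$ such that $\mathcal C(\delta)$ contains a far point in the $\ell_1$ or $\ell_\infty$ norm. Then $R(c)\asymp c^{d_\Omega/2}e^{-cI}$ for large $c$, with computable $I$ and $d_\Omega$. Concentration holds for every $\varepsilon$ exactly when $I>0$. In that case an explicit $\hat c$ satisfies $c_{\rm opt}\le\hat c\le c_{\rm opt}+O(1)$, uniformly in $\varepsilon$.
>
> *Distance, best $\delta$* (Theorem 5.2). Let $k\ge1$, take any norm, and put $L=\ln(e/(\varepsilon\vartheta^d))$. For all small $\vartheta$ and all $\varepsilon$,
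> $$\inf_\delta c_{\rm opt}=\frac{L+O(1+\ln L)}{I_0(\vartheta)},\qquad I_0(\vartheta)\sim\begin{cases}\kappa\vartheta^2,&d\ge1,\\ \kappa\vartheta,&d=0.\end{cases}$$
>
> *Entropy difference* (Theorem 4.2). Let $k\ge1$. Uniformly over all small $\delta,\eta>0$ and all $c\ge c_\delta$,
> $$R(c)\asymp c^{m-1}\delta^{m-k}(\eta+\delta)^{k-1-d/2}e^{-c\eta G^*}.$$

#### Significance

The bounds of [Oik19] on the ratio are constant multiples of
$$c^me^{-c\eta G^*}\qquad\text{and}\qquad c^me^{-c(\gamma^*s_1\vartheta^2-\Lambda^*\delta)},\tag{1.1}$$
where $s_1$ is the least feasible sum, $\gamma^*$ is a Pinsker constant, and $\Lambda^*$ comes from the Lagrange multipliers (see Remark 5.1). The second bound says nothing when $s_1=0$, as in Example 1.1. It also concerns a smaller set than $\mathcal B(\delta,\vartheta)$: every $\nu\le cx^*$, however small, is classed there as close to $cx^*$. So it does not locate the number of balls, which is the new unknown in a MaxGEnt problem.

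We control the full distance, hence the number of balls, and we find the correct exponent and the correct power of $c$. We need neither $s_1>0$ nor the hypothesis $x^*>\mathbf 1$ of [Oik19]. That paper also restricts the sums to the range allowed by $\mathcal C(0)$, and we do not. Our upper bounds on $R$ therefore apply to its smaller sets as well, while our converses concern the unrestricted sets. The upper bounds in Theorems 3.1, 4.1 and 5.1 have explicit constants. We do not evaluate the constants in the converses or in the uniform estimates.

#### Related work

The closest work after [Oik19] is [Oik24], which introduces the prior, dualizes the problem, and gives sufficient thresholds with a tighter notion of closeness, in the $\ell_\infty$ norm. We cover its combinatorial setting, but not its probabilistic one, in which the prior is normalized. We know of no earlier converse to the thresholds of either paper.

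When the sum is fixed and all constraints are equalities, $d$ is the number of degrees of freedom in Jaynes's theorem [Jay82]. Gaussian limits for multinomial weights with a fixed sum on a polytope are given in [Sha23]. For a fixed number of independent summands, exponential tilting and the dependence of the prefactor on the geometry at a dominating point are classical [BR60], [Ney83], [Ilt95]. Theorem 3.1 combines this idea with Poissonization to handle all lengths at once. Sequences under a cost constraint are counted by generating functions in [LMRS21]. Lemma 4.1 uses the mixture of Krichevsky and Trofimov [KT81]. Lemma 2.2 uses the transportation argument of [BLM13], with the centering familiar from renewal–reward theory.

## 2 The generalized entropy near its maximum

Unless stated otherwise, $K$, $\xi$ and the constants implied by $O$, $\lesssim$, $\asymp$ are positive and depend only on $A,b,\beta,\mu$ and the norm. The same applies to the words "small" and "large".

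### 2.1 Basic properties

We use three elementary facts; compare [Oik19, §2] and [Oik24, §2].

**P1.** $G$ is continuous, concave, positively homogeneous, and non-decreasing in each coordinate. It is smooth at positive vectors, with $\partial_iG(x)=\ln(\mu_i|x|/x_i)$.

**P2.** If $q$ is a positive density vector and $u_i=\ln(\mu_i/q_i)$, then, with $D$ the relative entropy,
$$G(x)=u\cdot x-|x|\,D\bigl(x/|x|\,\big\|\,q\bigr).\tag{2.1}$$
The last term is $0$ at $x=0$.

**P3.** $\#\nu$ is non-decreasing in each coordinate, and $\#\nu\le e^{G(\nu)}$. By Stirling's formula, $\#\nu\asymp c^{-(m-1)/2}e^{G(\nu)}$ when $\nu/c$ stays in a fixed compact set of positive vectors.

### 2.2 The optimal face

The next proposition will be applied to other polytopes besides $\mathcal C(0)$. Its uniqueness assertion is in [Oik19] and [Oik24].

**Proposition 2.1.** *Let $P=\{x\ge0:Ax\le b\}$ be bounded and contain a positive vector. Then $G$ has a unique maximizer $p$ in $P$, and $p>0$. Put $g=G(p)$ and $u=\nabla G(p)$.*

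1. *The maximum of $u\cdot x$ over $P$ is $g$. It is attained on a face $F$, of dimension $d(P)\le m-1$.*
2. *There is a $\lambda\ge0$ with $A^T\lambda=u$ and $\lambda\cdot b=g$ such that the rows with $\lambda_j>0$, taken as equalities, define the affine hull of $F$. These rows have rank $m-d(P)$.*

Thus $d=d(\mathcal C(0))$. Let $\Lambda$ be the minimum of $\lambda\cdot\beta$ over all $\lambda\ge0$ with $A^T\lambda=u^*$ and $\lambda\cdot b=G^*$. Then
$$u^*\cdot x\le G^*+\Lambda\delta\qquad\text{for }x\in\mathcal C(\delta).\tag{2.2}$$

### 2.3 Vectors of nearly maximal entropy

Let $E(\delta,\tau)=\{x\in\mathcal C(\delta):G(x)\ge G^*-\tau\}$, and let $V_\delta(\tau)$ be its volume.

**Lemma 2.1.** *Let $k\ge1$. There is a $\tau_1>0$ such that, for $\delta,\tau\in[0,\tau_1]$:*

1. *Every point of $E(\delta,\tau)$ is within $K\sqrt{\tau+\delta}$ of $x^*$.*
2. *If $\delta>0$, then $V_\delta$ is absolutely continuous on $[0,\tau_1]$, and almost everywhere*
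$$V_\delta'(\tau)\asymp\delta^{m-k}(\tau+\delta)^{k-1-d/2}.$$

Part 1 has an explicit form, a Pinsker inequality for un-normalized vectors. Put $H=G^*/s^*=\chi^*\cdot u^*$ and
$$\sigma^2=\max_{v\in\{\pm1\}^m}\sum_i\chi_i^*\Bigl(v_i-\frac{v\cdot\chi^*}{H}u_i^*\Bigr)^2,\qquad \omega=\sigma^2+\frac1H+\frac13\Bigl(1+\frac{u^*_{\max}}H\Bigr).$$

**Lemma 2.2.** *We have $\sigma^2\le\sum_i\chi_i^*(u_i^*/H)^2$. Let $\vartheta>0$, $\delta\ge0$, and suppose that*
$$\Theta:=\frac{s^*\vartheta^2}{2(\sigma^2+\omega\vartheta)}>\Lambda\delta .$$
*Then $G(x)\le G^*+\Lambda\delta-\Theta$ for every $x\in\mathcal C(\delta)$ with $\|x-x^*\|_1\ge\vartheta s^*$.*

Example 5.3 shows that $\sigma^2$ is the best constant that depends only on $x^*$ and $\mu$.

## 3 Scaling and numbers of realizations

### 3.1 The optimal count vector

For $c\ge c_\delta$, every non-negative vector within $\ell_\infty$ distance $2$ of $c\,\mathcal C(0)$ lies in $c\,\mathcal C(\delta)$. In particular $\nu^*$ does. If also $R(c)\le\varepsilon<1$, then $\nu^*$ cannot belong to $\mathcal B$, and the vectors outside $\mathcal B$ have a fraction at least $1-\varepsilon$ of the realizations of $c\,\mathcal C(\delta)$. So the other conclusions of the theorems of [Oik19] follow from a bound on $R$.

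**Proposition 3.1.** *For all $c\ge1$,*
$$\#\nu^*\ge B_0\,c^{-(m-1)/2}e^{cG^*},\qquad B_0=\sqrt{2s^*}\prod_i\frac{\chi_i^*}{\mu_i\sqrt{1+12x_i^*}} .$$

For large $c$ we have $G(\nu^*)=cG^*+O(1)$. So P3 gives, for $\nu/c$ in a fixed compact set of positive vectors,
$$\#\nu^*\asymp c^{-(m-1)/2}e^{cG^*},\qquad \frac{\#\nu}{\#\nu^*}\asymp e^{G(\nu)-cG^*}.\tag{3.1}$$

### 3.2 A scaled polytope

Take $P,p,g,u,\lambda$ as in Proposition 2.1, and put
$$r=m-d(P),\qquad s=|p|,\qquad \alpha=s\,u_{\max}/g\ge1 .$$
Choose a nonsingular $r\times r$ submatrix $M$ of $A$, with row set $S\subseteq\{j:\lambda_j>0\}$ and column set $J$. With $M_j$ denoting its rows, define
$$W=\frac1{|\det M|}\prod_{j\in S}\Bigl(\frac1{\lambda_j}+\|M_j\|_1\Bigr),\qquad C(P)=\frac{8\alpha W\sqrt s}{\prod_{i\in J}\sqrt{2p_i}} .$$
Let $c_P$ be the least $c$ such that
$$cs\ge27\qquad\text{and}\qquad\sqrt{cs}\ge r\alpha\ln(1+2cs).\tag{3.2}$$
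These inequalities then hold for all larger $c$.

**Theorem 3.1.** *For $P$ as in Proposition 2.1 and all $c\ge c_P$,*
$$\#(cP)\le C(P)\,c^{(d(P)-m+1)/2}e^{cg}.$$
*If $P$ has non-empty interior, then for all large $c$ the number $\#(c\operatorname{int}P)$ is at least a positive constant times the right-hand side. The constants depend on $P$ and $\mu$.*

The constraints need not be rational or non-degenerate.

### 3.3 From ratios to thresholds

**Proposition 3.2.** *Let $a\ge0$, $L\ge1$, and $\phi(y)\asymp y^ae^{L-y}$ for $y\ge y_0>0$. Then*
$$\inf\{y'\ge y_0:\ \phi\le1\text{ on }[y',\infty)\}=\max\{y_0,\ L+a\ln L+O(1)\},$$
*where $O(1)$ depends only on $a$ and the implied constants. If $L=1$, only the upper estimate on $\phi$ is needed.*

## 4 Concentration in terms of entropy difference

In this section $\mathcal B=\mathcal B(\delta,\eta)$. We first give an explicit bound with the correct power of $c$, and then find the dependence on the tolerances.

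### 4.1 An explicit bound

Bounding the sequences of each length separately and adding the results loses a factor $c$. The next lemma avoids this by using the growth of $G$ along a sequence.

**Lemma 4.1.** *Let $N,T>0$, and let $\rho\in(0,1]$ satisfy $\rho\ln(e^2|\mu|/\rho)\le T/(2N)$. Then*
$$\#\{\nu:\ |\nu|\le N,\ G(\nu)<T\}\le\frac{4\sqrt\pi}{\rho\,\Gamma(m/2)}\Bigl(N+\frac m2\Bigr)^{(m-1)/2}e^T .$$

Let $\bar s$ be the largest sum in $\mathcal C(\delta)$. Take $N=c\bar s$ and $T=(1-\eta)cG^*$, so that the condition on $\rho$ does not involve $c$. Dividing by the bound of Proposition 3.1 gives:

**Theorem 4.1.** *Let $\delta>0$ and $0<\eta<1$, and let $\rho\in(0,1]$ satisfy $\rho\ln(e^2|\mu|/\rho)\le(1-\eta)G^*/(2\bar s)$. For all $c\ge1$,*
$$R(c)\le\frac{4\sqrt\pi\,(\bar s+m/2)^{(m-1)/2}}{\rho\,\Gamma(m/2)\,B_0}\;c^{m-1}e^{-c\eta G^*}.$$

### 4.2 The true threshold

Assume $k\ge1$. Decrease $\tau_1$ in Lemma 2.1 so that $E(\tau_1,\tau_1)$ lies in the interior of a closed ball of positive vectors. On that ball $G$ is Lipschitz and (3.1) applies. Let $\delta,\eta$ be small and $c\ge c_\delta$. Then $c$ is large and $1/c\lesssim\delta$. Write $\tau=\eta G^*$, which we may take to be at most $\tau_1/4$, and put
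$$\Psi=c^{m-1}\delta^{m-k}(\eta+\delta)^{k-1-d/2}.$$
Since $\delta\le\eta+\delta\le1$, we have $\Psi\ge(c\delta)^{m-1}\gtrsim1$.

For a lower bound, take $x\in\mathcal C(\delta/2)$ with $\tau<G^*-G(x)\le\tau+1/c$, and let $\nu=\lfloor cx\rfloor$. Since $c\ge c_\delta$, we have $\nu\in c\,\mathcal C(\delta)$. Since $G$ is non-decreasing, $\nu\in\mathcal B$. Also $G(\nu)\ge c(G^*-\tau)-K$. Each $\nu$ comes from a set of $x$ of volume at most $c^{-m}$. By (3.1) and Lemma 2.1,
$$R(c)\gtrsim c^m\bigl(V_{\delta/2}(\tau+1/c)-V_{\delta/2}(\tau)\bigr)e^{-c\tau}\asymp\Psi e^{-c\tau}.$$

For an upper bound, first consider the $\nu\in\mathcal B$ with $G(\nu)<c(G^*-\tau_1/2)$. There are $O(c^m)$ of them. By P3 and Proposition 3.1 they contribute to $R$ at most
$$Kc^{2m}e^{-c\tau_1/2}\lesssim e^{-c\tau_1/4}\lesssim\Psi e^{-c\tau}.$$

To each remaining $\nu\in\mathcal B$ attach the cube $\{x:\lceil cx\rceil=\nu\}$. These cubes are disjoint, have volume $c^{-m}$, and lie in $\mathcal C(2\delta)$. On the cube of $\nu$ we have $G(\nu)-K\le cG(x)\le G(\nu)$, hence $\tau<G^*-G(x)\le\tau_1$. So these vectors contribute at most
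$$Kc^m\int_\tau^{\tau_1}e^{-ct}V_{2\delta}'(t)\,dt\lesssim\Psi e^{-c\tau}\int_0^\infty e^{-y}(1+Ky)^m\,dy\lesssim\Psi e^{-c\tau}.$$
Here we substituted $t=\tau+y/c$ and used $1\le(t+\delta)/(\tau+\delta)\le1+Ky$.

Together with Proposition 3.2, applied to $R/\varepsilon$ as a function of $y=c\eta G^*$, this proves our first main result.

**Theorem 4.2.** *Let $k\ge1$. There is a $\tau_0>0$ such that for all $\delta,\eta\in(0,\tau_0]$ and all $c\ge c_\delta$,*
$$R(c)\asymp c^{m-1}\delta^{m-k}(\eta+\delta)^{k-1-d/2}e^{-c\eta G^*}.$$
*Consequently, for all $\varepsilon\in(0,1)$,*
$$c_{\rm opt}=\max\Bigl\{c_\delta,\ \frac{L'+(m-1)\ln L'+O(1)}{\eta G^*}\Bigr\},\qquad L'=\max\Bigl\{1,\ \ln\frac{\delta^{m-k}(\eta+\delta)^{k-1-d/2}}{\varepsilon\,\eta^{m-1}}\Bigr\}.$$
*The constants do not depend on $c,\delta,\eta$ or $\varepsilon$.*

### 4.3 Example

**Example 4.1.** Take $\delta=\eta$. Then $L'=\ln(1/\varepsilon)+\frac d2\ln(1/\eta)+O(1)$, whereas (1.1) leads to the coefficient $m$ in place of $d/2$. In the network of [Oik19, Example 3.1] there are three independent equalities on six counts and no binding inequality, so the coefficient falls from $6$ to $3/2$. In Example 1.1(a) the term in $\ln(1/\eta)$ disappears.

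## 5 Concentration in terms of distance from the MaxGEnt vector

### 5.1 Realizations of the far vectors

Let $\Omega$ be a finite union of open polyhedra $\Omega_1,\Omega_2,\dots$, and let $\mathcal B$ consist of the count vectors in $c(\mathcal C(\delta)\cap\Omega)$. The set $\mathcal B(\delta,\vartheta)$ is obtained from the half-spaces $v\cdot(x-x^*)>\vartheta s^*$. For the $\ell_1$ norm $v$ runs over $\{\pm1\}^m$, and for the $\ell_\infty$ norm over the $2m$ signed unit vectors. For $\vartheta\le1$, the smaller far region of [Oik19] is
$$\|x-x^*\|_1>\max\{s^*-(1-\vartheta)|x|,\ |x|-(1-\vartheta)s^*\},$$
which also has this form.

Fix $\delta>0$, and discard the $\Omega_l$ that miss $\mathcal C(\delta)$. If none is left, $R\equiv0$. Otherwise put $P_l=\mathcal C(\delta)\cap\overline{\Omega_l}$. The convex set $\mathcal C(\delta)$ has $x^*$ as an interior point, so each $P_l$ has non-empty interior, and
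$$\operatorname{int}P_l\subseteq\mathcal C(\delta)\cap\Omega_l\subseteq P_l .$$
Therefore
$$\max_l\#(c\operatorname{int}P_l)\le\#\mathcal B\le\sum_l\#(cP_l).\tag{5.1}$$
Solve the MaxGEnt problem on each $P_l$, and define
$$I_l=G^*-\max_{P_l}G,\qquad I=\min_lI_l,\qquad d_\Omega=\max\{d(P_l):I_l=I\},$$
$$\hat R(c)=\frac1{B_0}\sum_lC(P_l)\,c^{d(P_l)/2}e^{-cI_l},\qquad c_0=\max\{c_\delta,\ \max_lc_{P_l}\}.$$

The right side of (5.1), Theorem 3.1 and Proposition 3.1 give $R\le\hat R$ for $c\ge c_0$. The left side, Theorem 3.1 and (3.1) give $R\gtrsim c^{d_\Omega/2}e^{-cI}\asymp\hat R$ for large $c$.

If $I\le0$, the ratio thus stays bounded away from $0$. If $I>0$, then $\hat R$ decreases for $c\ge\max_ld(P_l)/(2I_l)$. Moreover Proposition 3.2 then applies to both $R/\varepsilon$ and $\hat R/\varepsilon$, with $y=cI$, $a=d_\Omega/2$ and $L=\ln(e/\varepsilon)$. We have proved our second main result.

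**Theorem 5.1.** *Let $\delta>0$, and let $\Omega$ be a finite union of open polyhedra that meets $\mathcal C(\delta)$.*

1. *$R(c)\le\hat R(c)$ for all $c\ge c_0$, and $R(c)\asymp\hat R(c)\asymp c^{d_\Omega/2}e^{-cI}$ for all large $c$.*
2. *$c_{\rm opt}$ is finite for every $\varepsilon\in(0,1)$ if and only if $I>0$.*
3. *Suppose $I>0$, and let $\hat c$ be the least $c\ge\max\{c_0,\ \max_ld(P_l)/(2I_l)\}$ with $\hat R(c)\le\varepsilon$. Then*
$$c_{\rm opt}\le\hat c\le c_{\rm opt}+O(1),\qquad c_{\rm opt}=\frac1I\Bigl(\ln\frac1\varepsilon+\frac{d_\Omega}2\ln\ln\frac e\varepsilon\Bigr)+O(1).$$

*Here the implied constants, and the meaning of "large", may depend on $\delta$ and $\Omega$, but not on $\varepsilon$.*

For $\mathcal B(\delta,\vartheta)$ with the $\ell_1$ norm, Lemma 2.2 gives the closed-form estimate
$$I\ge\frac{s^*\vartheta^2}{2(\sigma^2+\omega\vartheta)}-\Lambda\delta$$
whenever the right side is positive. The least sum $s_1$ plays no part.

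**Remark 5.1.** The second exponent in (1.1) is that of [Oik19, Theorem 5.1]. In the May 2019 version, Theorems 5.2 and 5.3 use $2\gamma^*$ in place of $\gamma^*$, and this extra factor is an error. For the single constraint $x_1+x_2=1$ we have $\gamma^*=1/2$ and $s_1=1$. For integer $c$ the far set of that paper is a two-sided binomial tail, whose exponent is $\vartheta^2/2+O(\vartheta^4)$ however small $\delta$ is. All our comparisons use (1.1).

### 5.2 Small distances and the best tolerance

Now let $\|\cdot\|$ be any norm, let $k\ge1$, and take $\mathcal B=\mathcal B(\delta,\vartheta)$. Put
$$I(\delta,\vartheta)=G^*-\sup\{G(x):x\in\mathcal C(\delta),\ \|x-x^*\|>\vartheta s^*\},\qquad I_0(\vartheta)=I(0,\vartheta).$$
For the $\ell_1$ and $\ell_\infty$ norms and $\delta>0$, this is the exponent $I$ of Theorem 5.1.

Let $\mathcal T$ be the cone of feasible directions of $\mathcal C(0)$ at $x^*$. Its face $\mathcal T_0=\{z\in\mathcal T:u^*\cdot z=0\}$ has dimension $d$. The Hessian form of $-G$ at $x^*$ is
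$$Q(z)=\sum_i\frac{z_i^2}{x_i^*}-\frac{(\sum_iz_i)^2}{s^*}.$$
Define
$$\kappa=\begin{cases}\frac12(s^*)^2\min\{Q(z):z\in\mathcal T_0,\ \|z\|=1\},&d\ge1,\\[2pt] s^*\min\{-u^*\cdot z:z\in\mathcal T,\ \|z\|=1\},&d=0.\end{cases}$$

**Proposition 5.1.** *Let $k\ge1$. Then $\kappa>0$, and:*

1. *As $\vartheta\to0$, $I_0(\vartheta)\sim\kappa\vartheta^2$ if $d\ge1$, and $I_0(\vartheta)\sim\kappa\vartheta$ if $d=0$.*
2. *$I(\delta,\vartheta)\ge I_0(\vartheta)-K\delta$ for all small $\delta$ and $\vartheta$.*
3. *If $d\ge1$, $\vartheta\to0$ and $\delta=O(\vartheta^2)$, then $I(\delta,\vartheta)=\kappa\vartheta^2-\Lambda\delta+o(\vartheta^2)$.*

By part 3 and Theorem 5.1, when $d\ge1$ a quadratic restriction on $\delta$ like that of [Oik19] is necessary for the $\ell_1$ and $\ell_\infty$ norms. The critical value of $\delta/\vartheta^2$ tends to $\kappa/\Lambda$.

Decreasing $\delta$ improves the exponent but increases $c_\delta$. Theorem 5.3 of [Oik19] balances these two effects in its own bound. Our last main result does so for the true threshold.

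**Theorem 5.2.** *Let $k\ge1$ and fix any norm. There are $\vartheta_0,K>0$ such that for all $\vartheta\in(0,\vartheta_0]$ and all $\varepsilon\in(0,1)$,*
$$\frac{L-K}{I_0(\vartheta)}\le\inf_{\delta>0}c_{\rm opt}\le\frac{L+(m-1)\ln L+K}{I_0(\vartheta)},\qquad L=\ln\frac e{\varepsilon\vartheta^d}.$$

For comparison, when $s_1>0$ the threshold obtained from (1.1), for a smaller far set, is to first order
$$\frac{\ln(1/\varepsilon)+2m\ln(1/\vartheta)}{\gamma^*s_1\vartheta^2}.\tag{5.2}$$

### 5.3 Examples

All three examples use $\mu=\mathbf 1$ and the $\ell_1$ norm.

**Example 5.1.** In Example 1.1 the distance bound in (1.1) is void. In (a) we have $d=0$ and $\kappa=2\ln2$; in (b), $d=1$ and $\kappa=1$. As $\varepsilon,\vartheta\to0$, the best thresholds are asymptotic to
$$\text{(a)}\quad\frac{\ln(1/\varepsilon)}{2\vartheta\ln2},\qquad\qquad\text{(b)}\quad\frac{\ln(1/(\varepsilon\vartheta))}{\vartheta^2}.$$
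For a numerical instance take (a), with $\beta=\mathbf 1$, $\delta=0.01$ and $\vartheta=0.1$. There are three polytopes $P_l$, with maximizers $(0.9,0.9)$, $(1.01,0.81)$ and $(0.81,1.01)$. We find $c_0=200$ and
$$\hat R(c)\le510\sqrt c\,e^{-0.1386c}+2040\,e^{-0.1357c}.$$
So $\hat c\le220$ for $\varepsilon=10^{-9}$, and $\hat c\le320$ for $\varepsilon=10^{-15}$.

**Example 5.2.** The opening example of [Oik19] has $x_1+x_2=4$ and $x_2+x_3\le6$. Here $s^*=5+\sqrt{13}$ and $x^*\approx(2.606,1.394,4.606)$. The cone $\mathcal T_0$ is the line through $(1,-1,1)$, so $d=1$ and $\kappa\approx4.94$. To first order, and with rounded constants, the true threshold and (5.2) are respectively
$$\frac{\ln(1/\varepsilon)+\ln(1/\vartheta)}{4.94\,\vartheta^2}\qquad\text{and}\qquad\frac{\ln(1/\varepsilon)+6\ln(1/\vartheta)}{2.00\,\vartheta^2}.$$

**Example 5.3.** Given any $x^*>0$, impose only the constraint $u^*\cdot x\le G(x^*)$. By (2.1) the maximizer is $x^*$, and $\mathcal T_0=\{z:u^*\cdot z=0\}$. Let $v$ attain the maximum defining $\sigma^2$, and put $w=v-(v\cdot\chi^*)u^*/H$. Set $z_i=\chi_i^*(w_i-t)$, with $t$ chosen so that $u^*\cdot z=0$. Then $\|z\|_1\ge v\cdot z=\sigma^2$ and $Q(z)=\sigma^2/s^*$. Hence $\kappa\le s^*/(2\sigma^2)$, and Lemma 2.2 is sharp as $\vartheta\to0$.

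## 6 Conclusion

For bounded linear constraints with a positive solution, concentration holds for the whole count vector, its sum included, once the tolerance is small enough. At fixed tolerances, finitely many further MaxGEnt problems give the $\ell_1$ or $\ell_\infty$ threshold to within an additive constant. At small tolerances, and with more than one feasible point, the leading term is determined by the geometry at the optimal face. Two problems with the same optimal vector and the same range of sums can therefore have thresholds of different orders.

## Appendix A. Proofs

We use Hoffman's bound [Hof52] in the following form: every point of $\mathcal C(\delta)$ is within $K\delta$ of $\mathcal C(0)$.

#### Proof of Proposition 2.1

$G$ is positive at positive vectors, so a maximizer $p$ is non-zero. If some $p_i$ were $0$, the derivative of $G$ at $p$ towards a positive point of $P$ would be $+\infty$. So $p>0$, and optimality gives $u\cdot x\le u\cdot p=g$ on $P$. By (2.1) with $q=p/|p|$, any other maximizer is proportional to $p$, and by homogeneity it equals $p$. Since $u\ne0$, the face $F$ has dimension at most $m-1$.

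A solvable linear program has a strictly complementary pair of optimal solutions [GT56]. For $\max_Pu\cdot x$ this gives optimal multipliers that are positive exactly on the constraints tight throughout $F$. Those constraints define the affine hull of $F$. None of them is a sign constraint, because $p\in F$ is positive. Hence $A^T\lambda=u$ and $\lambda\cdot b=g$. ∎

#### Proof of Lemma 2.1

Take $F$ and $\lambda$ from Proposition 2.1 for $\mathcal C(0)$. First let $0\le\delta\le\tau$, with $\tau$ small. For $x\in E(\delta,\tau)$ put $\zeta=b+\delta\beta-Ax\ge0$ and $f=x/|x|$. By (2.1),
$$\lambda\cdot\zeta+|x|D(f\|\chi^*)=G^*+\delta\,\lambda\cdot\beta-G(x)\le K\tau .$$
So $a_j\cdot(x-x^*)=O(\tau)$ whenever $\lambda_j>0$, and $x$ is within $K\tau$ of the affine hull of $F$.

It also follows that $u^*\cdot x=G^*+O(\tau)$, so $|x|\asymp1$. Pinsker's inequality now gives $f=\chi^*+O(\sqrt\tau)$. Then $|x|=(u^*\cdot x)/(u^*\cdot f)=s^*+O(\sqrt\tau)$, and so $x=x^*+O(\sqrt\tau)$. Part 1 follows, since in general $E(\delta,\tau)\subseteq E(\delta,\tau+\delta)$.

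Choose an orthonormal basis whose first $d$ vectors are parallel to $F$ and whose first $k$ are parallel to $\mathcal C(0)$. By the above and Hoffman's bound, $E(\delta,\tau)$ lies in a box with $d$ sides $K\sqrt\tau$, $k-d$ sides $K\tau$, and $m-k$ sides $K\delta$.

Conversely, for a small constant $\xi$ consider the points
$$x=x^*+\xi\sqrt\tau\,(y-x^*)+\xi\tau(z-x^*)+\xi\delta w,\qquad y\in F,\ z\in\mathcal C(0),\ \|w\|_\infty\le1 .$$
They lie in $\mathcal C(\delta)$. Taylor's formula gives
$$G(x)\ge G^*+u^*\cdot(x-x^*)-K\|x-x^*\|^2\ge G^*-K\xi\tau\ge G^*-\tau .$$
These points include a parallelepiped with edges in fixed independent directions, whose lengths have the same orders as the sides of the box. Thus
$$V_\delta(\tau)\asymp\delta^{m-k}\tau^{k-d/2}\qquad\text{for }0<\delta\le\tau,\ \tau\text{ small}.\tag{A.1}$$

Now let $\delta>0$ and $\tau\ge0$ be small, and put $t=\tau+\delta$. For a small constant $\xi$ we have $(1+\xi\delta/G^*)x^*\in E(\delta,-\xi\delta)$. By the concavity of $G$ and the Brunn–Minkowski inequality, $\varphi=V_\delta^{1/m}$ is therefore concave on $[-\xi\delta,\infty)$. It is also non-negative and non-decreasing. This gives absolute continuity, and
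$$\frac{\tau+\xi\delta}{t+\xi\delta}\,\varphi(t)\le\varphi(\tau)\le\varphi(t),\qquad \varphi'(\tau)\le\frac{\varphi(\tau)}{\tau+\xi\delta}\lesssim\frac{\varphi(t)}t .$$
Since $k-d/2>0$, (A.1) provides a constant $K'>1$ with $\varphi(K't)\ge2\varphi(t)$ for small $t$. By concavity,
$$\varphi'(\tau)\ge\frac{\varphi(K't)-\varphi(\tau)}{K't-\tau}\ge\frac{\varphi(t)}{K't}.$$
Hence $V_\delta'(\tau)=m\varphi(\tau)^{m-1}\varphi'(\tau)\asymp V_\delta(t)/t$, and (A.1) gives part 2. ∎

#### Proof of Lemma 2.2

For a sign vector $v$ put $\bar v=v\cdot\chi^*$ and $w=v-\bar vu^*/H$, so that $w\cdot\chi^*=0$. Let $\varrho^2=\sum_i\chi_i^*(u_i^*/H)^2$. Since $w_i=(v_i-\bar v)-\bar v(u_i^*/H-1)$, the norm of $w$ in $L^2(\chi^*)$ is at most $\sqrt{1-\bar v^2}+|\bar v|\sqrt{\varrho^2-1}\le\varrho$. This is the first claim.

Let $h=(1+u^*_{\max}/H)/3$, so that $|w_i|\le3h$. For a density vector $f$ and $0<t<1/h$, the variational formula for $D$ and Bernstein's bound on the moment generating function [BLM13] give
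$$t\,w\cdot f\le D(f\|\chi^*)+\ln\sum_i\chi_i^*e^{tw_i}\le D(f\|\chi^*)+\frac{\sigma^2t^2}{2(1-ht)}.$$
Optimizing over $t$,
$$w\cdot f\le\sigma\sqrt{2D(f\|\chi^*)}+hD(f\|\chi^*).\tag{A.2}$$

Suppose that $x$ violates the second claim. Both $G(x)$ and $G(x^*)$ exceed $G^*+\Lambda\delta-\Theta$. By concavity we may move $x$ towards $x^*$ and assume $\|x-x^*\|_1=\vartheta s^*$. By (2.1) and (2.2),
$$|x|D(x/|x|\,\|\,\chi^*)<\Theta,\qquad|u^*\cdot x-G^*|<\Theta .$$
Take $v$ to be a sign vector of $x-x^*$. From (A.2) and $|x|\le(1+\vartheta)s^*$,
$$\vartheta s^*=w\cdot x+\frac{\bar v}H(u^*\cdot x-G^*)<\sigma\sqrt{2(1+\vartheta)s^*\Theta}+(\omega-\sigma^2)\Theta .$$
The last term is at most $\vartheta s^*/2$. Moving it to the left and squaring gives $\vartheta^2s^*<2(\sigma^2+\omega\vartheta)\Theta$, contrary to the definition of $\Theta$. ∎

#### Proof of Proposition 3.1

Write $\mathrm{Po}_y(n)=e^{-y}y^n/n!$. Its maximum over $n$ is at $n=\lfloor y\rfloor$, and
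$$(1+12y)^{-1/2}\le\max_n\mathrm{Po}_y(n)\le(1+2y)^{-1/2}.\tag{A.3}$$
For $y<1$ the upper bound is $e^{2y}\ge1+2y$. For $n=\lfloor y\rfloor\ge1$ it follows from $\mathrm{Po}_y(n)\le\mathrm{Po}_n(n)\le(2\pi n)^{-1/2}$ and $2\pi n\ge2n+3$. For the lower bound, add an independent uniform variable on $[0,1]$ to the Poisson variable. The sum has variance $y+1/12$, while a density bounded by $h$ has variance at least $1/(12h^2)$.

Let $\nu=\lfloor cx^*\rfloor$. By P3 and (A.3),
$$\#\nu^*\ge\#\nu=e^{u^*\cdot\nu}\,\frac{\prod_i\mathrm{Po}_{cx_i^*}(\nu_i)}{\mathrm{Po}_{cs^*}(|\nu|)}\ge e^{cG^*-\sum_iu_i^*}\,\frac{\sqrt{2cs^*}}{\prod_i\sqrt{1+12cx_i^*}} .$$
Finally $e^{-u_i^*}=\chi_i^*/\mu_i$ and $1+12cx_i^*\le c(1+12x_i^*)$. ∎

#### Proof of Theorem 3.1

*A lattice sum.* For $\gamma>0$ and any $v\in\mathbb R^S$,
$$\sum_{z\in\mathbb Z^J,\ Mz\le v}\ \prod_{j\in S}e^{-\gamma\lambda_j(v_j-M_jz)}\le\max(1,\gamma^{-r})\,W.\tag{A.4}$$
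To see this, let $h_j=\|M_j\|_1/2$. Define $\psi_j(t)$ to be $0$ for $t<-h_j$, and $\min\{1,e^{-\gamma\lambda_j(t-h_j)}\}$ otherwise. The term indexed by $z$ is at most $\prod_j\psi_j(v_j-M_jy)$ for every $y$ in the unit cube centered at $z$. So the sum is at most the integral of this product over $\mathbb R^J$, which is $|\det M|^{-1}\prod_j(2h_j+1/(\gamma\lambda_j))$.

*Poissonization.* Scaling does not change $u,\lambda,\alpha$ or $W$. So we may assume that $c=1$ and that (3.2) holds. Put $q=p/s$ and, in this proof only, $H=q\cdot u=g/s$. From $n!=\int_0^\infty e^{-t}t^n\,dt$,
$$\#P=\int_0^\infty\Phi(t)\,dt,\qquad\Phi(t)=e^{-t}\sum_{\nu\in P}\prod_i\frac{(t\mu_i)^{\nu_i}}{\nu_i!}.$$
For $\gamma>0$ let $Z=\sum_iq_ie^{(1-\gamma)u_i}$ and $y_i=tq_ie^{(1-\gamma)u_i}$. Since $t\mu_i=y_ie^{\gamma u_i}$ and $u\cdot\nu=g-\lambda\cdot(b-A\nu)$,
$$\Phi(t)=e^{\gamma g+t(Z-1)}\sum_{\nu\in P}e^{-\gamma\lambda\cdot(b-A\nu)}\prod_i\mathrm{Po}_{y_i}(\nu_i).$$
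Drop the rows outside $S$, both from the exponent and from the constraints. Bound the Poisson factors with $i\in J$ by (A.3), and sum over these coordinates by (A.4). The remaining Poisson factors sum to $1$. Thus
$$\Phi(t)\le\max(1,\gamma^{-r})\,W\,e^{\gamma g+t(Z-1)}\prod_{i\in J}(1+2y_i)^{-1/2}.\tag{A.5}$$

*Choice of $\gamma$.* Put $h=1/(u_{\max}\sqrt s)$ and $\Pi=\prod_{i\in J}(2p_i)^{-1/2}$. Then $hH=1/(\alpha\sqrt s)$. By (3.2), $\sqrt s\ge4r$, so $hu_{\max}\le1/(4r)$. Since $u_{\max}\ge\ln2$, we get $rh<0.37$ and $(1-h)^{-r}<1.6$. Also
$$h^2\sum_iq_iu_i^2\le\min\{1/s,\ hH/4\}.$$

For $t\ge s$ take $\gamma=1+h$. From $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we have both $Z-1\le-hH+1/(2s)$ and $Z-1\le-\frac78hH$. Hence
$$\gamma g+t(Z-1)\le g+\tfrac12-\tfrac78(t-s)hH .$$
Moreover $y_i\ge p_ie^{-1/(4r)}$, so the product in (A.5) is at most $e^{1/8}\Pi$.

For $t\le s$ take $\gamma=1-h$. From $1+z\le e^z\le1+z+0.55z^2$ on $[0,1/4]$, we have $hH\le Z-1\le hH+0.55/s$. Hence
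$$\gamma g+t(Z-1)\le g+0.55-(s-t)hH .$$
Now $y_i\ge tp_i/s$, so the concavity of the logarithm gives
$$\ln(1+2y_i)\ge\frac ts\ln(1+2p_i)\ge\ln(2p_i)-\frac{s-t}s\ln(1+2s).$$
By (3.2), the product in (A.5) is then at most $\Pi e^{(s-t)hH/2}$.

Integrating over the two ranges,
$$\#P\le\Bigl(\tfrac87e^{5/8}+3.2\,e^{0.55}\Bigr)\frac{W\Pi e^g}{hH}\le8\alpha W\sqrt s\,\Pi\,e^g .$$
This is the upper bound.

*The lower bound.* Choose $y\in\operatorname{int}P$ and $t_0>0$ with $t_0y+[-1,1]^m\subset t_0\operatorname{int}P$. For $c\ge2t_0$ and $z\in F$, the count vector
$$\nu(z)=\lfloor(c-t_0)z+t_0y\rfloor$$
lies in $c\operatorname{int}P$, within $O(1)$ of $cz$. If $\|z-p\|_\infty\le c^{-1/2}$, then $u\cdot z=g$ and Taylor's formula give $G(z)\ge g-K/c$. So $G(\nu(z))\ge cg-K$, and P3 gives $\#\nu(z)\gtrsim c^{-(m-1)/2}e^{cg}$.

This part of $F$ contains $p+\xi c^{-1/2}(F-p)$. It therefore contains $\gtrsim c^{d(P)/2}$ points at mutual $\ell_\infty$ distance at least $2/c$. Their images $\nu(z)$ are distinct, and adding their realizations completes the proof. ∎

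#### Proof of Proposition 3.2

At $y=L+a\ln L+z$ we have $y^ae^{L-y}=(y/L)^ae^{-z}$. For $z\ge0$ this is at most $(1+a+z)^ae^{-z}$, so $\phi\le1$ once $z$ exceeds a constant.

If $y\ge L/2$ it is at least $2^{-a}e^{-z}$. So for a large constant $K$ and $L\ge2K$, the point with $z=-K$ either lies below $y_0$ or has $\phi>1$. For $L<2K$ the lower estimate holds trivially after enlarging the $O(1)$. ∎

#### Proof of Lemma 4.1

Draw a density vector from the Dirichlet$(\frac12,\dots,\frac12)$ distribution, and then an infinite sequence of independent letters from that vector. Let $\nu^{(n)}$ be the count vector of the first $n$ letters. By [KT81], in the form given in [CS04, §6], any given initial sequence of length $n$ with counts $\nu$ has probability at least
$$\frac1{U_n}\prod_i\Bigl(\frac{\nu_i}n\Bigr)^{\nu_i},\qquad U_n=\frac{\sqrt\pi\,\Gamma(n+m/2)}{\Gamma(m/2)\,\Gamma(n+1/2)}.$$
Thus $\#\nu\le U_ne^{G(\nu)}\Pr(\nu^{(n)}=\nu)$. Since $(\ln\Gamma)'(t)\le\ln t$, for $n\le N$ we have $U_n\le\sqrt\pi\,(N+m/2)^{(m-1)/2}/\Gamma(m/2)$. So it suffices to show that along every sequence
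$$\sum_{n\le N:\ G(\nu^{(n)})<T}e^{G(\nu^{(n)})}\le\frac4\rho\,e^T.\tag{A.6}$$

Suppose that letter $n\le N$ is $i$, and put $f=\nu^{(n)}/n$. By concavity in coordinate $i$, this step increases $G$ by at least $a=\ln(\mu_i/f_i)$. Put $y=1-f_i$, so that $y\le a$. The log-sum inequality gives $G(f)\le a+y\ln(e|\mu|/y)$, and the last term increases on $[0,1]$. If $a<\rho$, it follows that $G(f)<\rho\ln(e^2|\mu|/\rho)$, and hence $G(\nu^{(n)})<T/2$.

The values of $G(\nu^{(n)})$ in $[T/2,T)$ are therefore at least $\rho$ apart. They contribute at most $e^T/(1-e^{-\rho})\le(1+1/\rho)e^T$ to (A.6). The other terms contribute at most $(N+1)e^{T/2}$. This too is at most $(1+1/\rho)e^T$, because $Ne^{-T/2}\le2N/T\le1/\rho$. ∎

#### Proof of Proposition 5.1

On $\mathcal T$ we have $u^*\cdot z\le0$. If $d=0$, equality holds only at $z=0$. By the Cauchy–Schwarz inequality $Q\ge0$, with equality only at multiples of $x^*$, and no non-zero multiple lies in $\mathcal T_0$. So $\kappa>0$ in both cases.

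*Part 1.* Near $x^*$ the set $\mathcal C(0)$ coincides with $x^*+\mathcal T$, and $G$ is non-increasing along feasible rays from $x^*$. So for small $t=\vartheta s^*$,
$$I_0(\vartheta)=\min_{z\in\mathcal T,\ \|z\|=1}\bigl(G^*-G(x^*+tz)\bigr)=\min_{z\in\mathcal T,\ \|z\|=1}\Bigl(-t\,u^*\cdot z+\frac{t^2}2Q(z)\Bigr)+O(t^3).\tag{A.7}$$
This settles $d=0$. If $d\ge1$, directions in $\mathcal T_0$ give $I_0\le\kappa\vartheta^2+O(\vartheta^3)$. The minimizers then have $u^*\cdot z=O(t)$, so their limit points lie in $\mathcal T_0$. This gives the matching lower bound.

*Part 2.* Since $I(\delta,\vartheta)\le I_0$, we need only consider far points $x\in E(\delta,2I_0)$. By Lemma 2.1 they are near $x^*$, where $G$ is Lipschitz. By Hoffman's bound, $x=x^*+z+O(\delta)$ with $x^*+z\in\mathcal C(0)$ and $\|z\|\ge\vartheta s^*-K\delta$. Changing $z$ within $\mathcal T$ by $O(\delta)$, we can arrange that $\|z\|\ge\vartheta s^*$. Then $G(x)\le G(x^*+z)+K\delta\le G^*-I_0+K\delta$.

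*Part 3.* For the same points $x$, now put $z=x-x^*$. Lemma 2.1 gives $z=O(\vartheta)$, so
$$G(x)=G^*+u^*\cdot z-Q(z)/2+O(\vartheta^3).$$
By (2.1) and (2.2), $-2I_0\le u^*\cdot z\le\Lambda\delta$. Also $z$ is within $O(\vartheta^2)$ of $\mathcal T$. So every limit point of $z/(\vartheta s^*)$ lies in $\mathcal T_0$ and has norm at least $1$. Hence $G(x)\le G^*+\Lambda\delta-\kappa\vartheta^2+o(\vartheta^2)$.

Conversely, $\Lambda$ is the minimum of $\lambda\cdot\beta$ over the $\lambda\ge0$ with $A^T\lambda=u^*$ that are supported on the rows binding at $x^*$. By linear programming duality there is a $y$ with $u^*\cdot y=\Lambda$ and $a_j\cdot y\le\beta_j$ for those rows. Let $z_0$ attain the minimum defining $\kappa$. For small $\vartheta$, the point $x^*+(\vartheta+\vartheta^{3/2})s^*z_0+\delta y$ is far and lies in $\mathcal C(\delta)$. Its entropy is $G^*+\Lambda\delta-\kappa\vartheta^2+o(\vartheta^2)$. ∎

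#### Proof of Theorem 5.2

Write $I_0=I_0(\vartheta)$. By Proposition 5.1, $\vartheta^2\lesssim I_0\lesssim\vartheta$. Also $I_0^{d/2}\asymp\vartheta^d$, whether or not $d=0$.

*Upper bound.* For small $\delta$ we have $c_\delta=K_0/\delta$, with $K_0$ a constant. Let $K_1$ be larger than the constant in part 2 of Proposition 5.1. Choose
$$\delta=\frac{K_0I_0}{L+K_2},\qquad\eta G^*=I_0-K_1\delta,\qquad\text{where }K_2=2K_0K_1 .$$
Then $I_0/2\le\eta G^*\le I_0$, $\delta\lesssim\eta$, and $\mathcal B(\delta,\vartheta)\subseteq\mathcal B(\delta,\eta)$. For small $\vartheta$, Theorem 4.2 applies, with
$$L'\le\ln\frac1{\varepsilon\eta^{d/2}}+O(1)=L+O(1),\qquad\frac1{\eta G^*}\le\frac{1+K/L}{I_0},\qquad c_\delta=\frac{L+K_2}{I_0}.$$
It gives $c_{\rm opt}\le(L+(m-1)\ln L+K)/I_0$.

*Lower bound.* Let $\delta>0$ be arbitrary and $c\ge\max\{c_\delta,K_3/I_0\}$, where $K_3$ is a constant fixed below. Put $t=K_3/(cI_0)\le1$. By (A.7) there is a $z\in\mathcal T$ with $\|z\|=\vartheta s^*$ and $G(x^*+z)=G^*-I_0$. Consider the points
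$$x=x^*+(1+t)z+w,\qquad w\in\mathcal T_0,\quad\|w\|\le t\vartheta s^*/2 .$$
For small $\vartheta$ they lie in $\mathcal C(0)$, and
$$\|cx-cx^*\|\ge c\vartheta s^*+\frac{K_3\vartheta s^*}{2I_0}.$$
Since $I_0\lesssim\vartheta$, we can fix $K_3$ so that the last term exceeds the norm of every vector in $[-1,1]^m$. Then $\lfloor cx\rfloor\in\mathcal B(\delta,\vartheta)$.

We have $\nabla G(x)=u^*+O(\vartheta)$ and $u^*\cdot w=0$, and (2.1) gives $u^*\cdot z\ge-I_0$. By concavity,
$$G(x)\ge G(x^*+z)+\nabla G(x)\cdot(tz+w)\ge G^*-I_0-tI_0-Kt\vartheta^2\ge G^*-I_0-K/c .$$
So $G(\lfloor cx\rfloor)\ge c(G^*-I_0)-K$.

As $w$ varies in the $d$-dimensional cone $\mathcal T_0$, the number of distinct vectors $\lfloor cx\rfloor$ is $\gtrsim(ct\vartheta)^d\asymp(\vartheta/I_0)^d\asymp\vartheta^{-d}$. By (3.1),
$$R(c)\gtrsim\vartheta^{-d}e^{-cI_0}\asymp\varepsilon\,e^{L-cI_0},$$
with constants independent of $\delta$. Every $c>\max\{c_{\rm opt},K_3/I_0\}$ has $R(c)\le\varepsilon$, and hence $cI_0\ge L-K$. Therefore $c_{\rm opt}I_0\ge L-K-K_3$. ∎

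## References

[BLM13] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[BR60] R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.* 31, 1960.

[CS04] I. Csiszár and P. C. Shields. Information theory and statistics: a tutorial. *Found. Trends Commun. Inf. Theory* 1, 2004.

[GT56] A. J. Goldman and A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, Princeton University Press, 1956.

[Hof52] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.

[Ilt95] M. Iltis. Sharp asymptotics of large deviations in $\mathbb R^d$. *J. Theoret. Probab.* 8, 1995.

[Jay82] E. T. Jaynes. On the rationale of maximum-entropy methods. *Proc. IEEE* 70, 1982.

[KT81] R. E. Krichevsky and V. K. Trofimov. The performance of universal encoding. *IEEE Trans. Inform. Theory* 27, 1981.

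[LMRS21] A. Lenz, S. Melczer, C. Rashtchian and P. H. Siegel. Multivariate analytic combinatorics for cost constrained channels. arXiv:2111.06105.

[Ney83] P. Ney. Dominating points and the asymptotics of large deviations for random walk on $\mathbb R^d$. *Ann. Probab.* 11, 1983.

[OG16] K. N. Oikonomou and P. D. Grünwald. Explicit bounds for entropy concentration under linear constraints. *IEEE Trans. Inform. Theory* 62, 1206–1230, 2016.

[Oik19] K. N. Oikonomou. Generalized entropy concentration for counts. arXiv:1611.00297, 2016; version of May 2019.

[Oik24] K. N. Oikonomou. A generalization of relative entropy to count vectors and its concentration property. arXiv:2404.15867.

[Sha23] A. Shah. Limits of polyhedral multinomial distributions. arXiv:2303.15593.
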